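# Converging an Overlay Network to a Gradient Topology with Logarithmically Many Samples per Node

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study how much peer sampling is needed to arrange $N$ nodes in a gradient topology. For a gossip algorithm in which each node draws each peer with probability $p_t$ in round $t$, Terelius et al. proved almost sure convergence if and only if $\prod_t(1-p_t)=0$. We extend their algorithm by letting nodes refer their contacts to one another. With synchronous rounds and independent draws, and from any initial state, the whole network has then converged after $T+O(\log N)$ rounds except with probability at most $N^4\prod_{t\le T}(1-p_t)^N$. The product is thus raised to the power $N$, and $O(\log N)$ samples per node suffice in place of order $N\log N$. The result extends to any biased sampling distribution common to all nodes. If the total sampling rate is bounded away from one, the exponent is optimal up to a constant factor among all algorithms started from empty views. The cost is, with high probability, $O(\log N)$ additional links per node. We also show that, at a constant sampling rate and with at most $m$ nodes per utility value, most nodes keep correct views when nodes are randomly replaced in place at a rate of order $1/(m\log^2N)$.

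*Keywords:* Overlay networks; topology convergence; gossiping; gradient topology; linearization

## I. INTRODUCTION

Many peer-to-peer systems build their topology by gossip. A sampling service supplies each node with random peers, and a preference function decides which of them to keep. In the Gradient overlay every node has a utility value, and it seeks links to all nodes of equal utility and to one node of the next higher utility.

Terelius, Shi, Dowling, Payberah, Gattami and Johansson [1] analyzed this process when each peer is drawn with probability $p_t$ in round $t$. Their main theorem states that the links between nodes of equal utility are almost surely all found, from every initial graph, if and only if $\prod_t(1-p_t)=0$. Terelius and Johansson [2] continued the analysis under uniform sampling, treating the expected convergence time and a threshold on the churn rate. In the algorithm of [1], a node acquires a neighbor only by drawing it. A missing link is therefore still missing after $T$ rounds with probability at least $\prod_{t\le T}(1-p_t)$, and the network can need order $N\log N$ samples per node. A better bound requires a change in the dynamics, which [1] names as future work.

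Faster constructions let nodes pass on addresses. T-Man [3] does so and converges quickly in experiments. Onus, Richa and Scheideler [4] introduced *linearization*, in which a node sorts its neighbors and connects consecutive ones. It turns every connected graph into a sorted list, but is slow in the worst case [4], [5], and the faster variants in [4] were evaluated experimentally.

Provably fast algorithms use more structure. Self-stabilizing skip graphs [6] take $O(\log^2N)$ rounds, with up to order $N$ messages per node and round, and the algorithm of [7] is accelerated by external advice. Götte et al. [8] construct a sorted ring in $O(\log N)$ rounds with $O(\log N)$ messages per node and round, given a connected graph of bounded degree, a common start and an estimate of $\log N$; see also [9]. Heavy churn can be tolerated by protocols that maintain an already prepared expander [10]. Logarithmic construction time is thus known in other models, which need no sampling service. Our question is the one asked in [1]: which sampling probabilities make a gossip rule converge from an arbitrary state?

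In this paper we add a one-sided linearization step and a local introduction step to the algorithm of [1]. The resulting rule is the same in every round, stores only addresses and their utilities, and does not know $N$. For synchronous rounds and independent draws from a common distribution, we prove the following.

1. The failure probability of the whole network is governed by the $N$-th power of the product in [1] (Theorem 4.1). This includes the links to the next utility level, which are not analyzed in the arXiv version of [1].
2. The sampler may be arbitrarily biased, and may never return some of the nodes. Almost sure convergence from every state holds if and only if the expected number of samples is infinite (Corollary 4.1).
3. For total sampling rates bounded away from one, no algorithm has a better exponent by more than a constant factor, when started from components of bounded size (Theorem 4.2).
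4. In any given round, each node holds $O(\log N)$ additional links with high probability, although no link has an expiry time (Theorem 4.3).
5. For bounded level sizes and a constant total sampling rate, the tolerated rate of random in-place replacement rises from order $1/N$ to order $1/\log^2N$ (Theorem 5.1).

The referral step is adapted from [4] and resembles the stabilization routine of Chord [11]. The introduction step is a form of pointer doubling. Our contribution is the analysis. It shows that the links of one node move in an environment that does not depend on that node's draws. Each halving of their distance to the target then reduces to a missing-mass estimate, of the kind going back to Good [12].

## II. PROBLEM SETUP

There are $N\ge2$ nodes. Node $i$ has utility $U(i)\in\{1,\dots,n\}$. The *level* $\Lambda_u=\{i:U(i)=u\}$ has $m_u\ge1$ nodes, and $m=\max_um_u$. We write $d(i,j)=|U(i)-U(j)|$.

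Nodes are ordered by utility, with ties broken by address, and an address is always passed on together with its utility. For the analysis we label the nodes $1,\dots,N$ in this order, so that each level is an interval. Nodes can compare the peers they know, but they do not know the labels.

Each node stores two sets of other nodes, its *similar view* and its *random view*.

**Assumption 1:** The similar view of a node in $\Lambda_u$ holds at most $m_u$ nodes. Apart from this, the initial views are fixed arbitrarily.

In [1] the similar views are always full. We also allow empty places, which arise under churn.

**Assumption 2:** In round $t=1,2,\dots$ each node draws at most one node. It draws $j$ with probability $p_t(j)$, where $q_t\triangleq\sum_jp_t(j)<1$. The numbers $p_t(j)$ are deterministic, and draws are independent over nodes and rounds.

Define
$$Q_T\triangleq\sum_{t=1}^Tq_t,\qquad \Pi_T\triangleq\prod_{t=1}^T\prod_{j=1}^N\bigl(1-p_t(j)\bigr)\le e^{-Q_T}.$$
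Thus $Q_T$ is the expected number of samples per node in $T$ rounds. The model of [1] is *uniform sampling*, $p_t(j)=p_t$, for which $\Pi_T=\prod_{t\le T}(1-p_t)^N$.

## III. TOPOLOGY DYNAMICS

We keep the preference rule of [1]. Suppose that $j$ is *offered* to $i$. The offer is ignored if $j=i$, if $U(j)<U(i)$, or if $j$ is already in the similar view. Otherwise $j$ takes an empty place if there is one. If the view is full, let $k$ be a member maximizing $d(i,k)$; then $j$ replaces $k$ provided $d(i,j)\le d(i,k)$.

**Algorithm 1** ([1]). In each round, every node is offered the node it draws.

**Algorithm 2.** In round $t$, all nodes $i$ carry out the following steps.

*Step 1 (sampling).* If $i$ draws a node other than itself, it adds that node to its random view. Denote the resulting random view by $R_i(t)$.

*Step 2 (referral).* Node $i$ calls every node of $R_i(t)$. Let $C_a(t)$ be the set of callers of $a$. Node $a$ sorts $C_a(t)\cup\{a\}$ and answers each caller with the next element in the direction of $a$. The nearest caller on either side thus gets the answer $a$. Node $i$ replaces its random view by the set of answers it receives.

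*Step 3 (introduction).* Let $\dots<i_{-2}<i_{-1}$ and $i_1<i_2<\dots$ be the nodes of $i$'s own level in its similar view, below and above $i$ respectively. For each $r\ge1$, node $i$ introduces $i_{-r}$ and $i_r$ to each other, and likewise $i_{-r}$ and $i_{r+1}$, whenever these exist. It also names to all these neighbors the smallest node above $i$ among its callers and callees, if there is one.

*Step 4 (selection).* The callers and callees of $i$, and the nodes named to $i$ in Step 3, are offered to $i$ in any order.

The random views evolve through Steps 1 and 2 alone. We say that two nodes are *linked* in a round if one of them calls the other.

*Definition 3.1:* A node $i\in\Lambda_u$ is *complete* if its similar view contains $\Lambda_u\setminus\{i\}$ and, when $u<n$, a node of $\Lambda_{u+1}$. The network has a *gradient topology* if all nodes are complete. The *convergence time* $\theta$ is the first round at the end of which this holds.

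For full views, these are the two conditions of [1, Definition 3.1].

A full view always contains a node of another level. Hence an offered node of the same level is always accepted and never evicted. Once a node of $\Lambda_u$ holds the rest of its level, any offer from $\Lambda_{u+1}$ makes it complete, and later offers keep it complete. In particular, the gradient topology persists after round $\theta$.

## IV. CONVERGENCE ANALYSIS

### A. Almost Sure Convergence

The condition for almost sure convergence will follow from a bound that holds at every finite time. Put
$$\ell\triangleq\lfloor\log_2N\rfloor,\qquad \Delta\triangleq\ell+\lceil\log_2m\rceil+1 .$$

*Theorem 4.1:* Under Assumptions 1 and 2, Algorithm 2 satisfies, for every initial state and every $T\ge1$,
$$\mathcal P\{\theta>T+\Delta\}\le\tfrac12N^4\,\Pi_T. \tag{1}$$
For uniform sampling, the right-hand side is $\frac12N^4\prod_{t=1}^T(1-p_t)^N$.

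Before the proof, we describe how a link moves under repeated referrals. A link from $i$ to $a\in R_i(t)$ is *upward* if $a>i$, and *downward* otherwise. We treat upward links; downward links are handled by reversing the order.

For $y\le a$, define
$$f_{y,t}(a)\triangleq\min\{z\in C_a(t)\cup\{a\}:z\ge y\}\in[y,a].$$
The answer of $a$ to a caller $i<a$ is $f_{i+1,t}(a)$. An upward link therefore stays upward, and its next endpoint depends only on its present endpoint and on the upward links of nodes above $i$.

Let $\mathcal F_y$ be the $\sigma$-field generated by the draws of the nodes $y,\dots,N$ in all rounds. By induction on $t$, the upward links of these nodes are $\mathcal F_y$-measurable. So are the maps $f_{y,t}$.

A *slot* is a pair $\omega=(s,j)$ of a round and a node. A node *draws* $\omega$ if it draws $j$ in round $s$. It *hits* a set of slots if it draws at least one of them. Give $(s,j)$ the weight $-\ln(1-p_s(j))\ge p_s(j)$, and let $w(A)$ be the total weight of a finite set $A$ of slots. For every node $z$,
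$$\mathcal P\{z\text{ does not hit }A\}=\prod_s\Bigl(1-\sum_{j:(s,j)\in A}p_s(j)\Bigr)\le e^{-w(A)}. \tag{2}$$

For $\omega=(s,j)$ and $y\le j$, the *$y$-probe* of $\omega$ is the sequence
$$\phi_y(\omega,s)=j,\qquad \phi_y(\omega,t+1)=f_{y,t}\bigl(\phi_y(\omega,t)\bigr),\quad t\ge s .$$
It is defined whether or not anybody draws $\omega$. It is $\mathcal F_y$-measurable, nonincreasing in $t$, and at least $y$. If node $y-1$ draws $\omega$, then that node calls $\phi_y(\omega,t)$ in every round $t\ge s$.

*Lemma 4.1:* Let $y'<y$. Suppose that $\phi_y(\omega,t)=\phi_y(\omega',t)$, and that some node of $[y',y)$ draws $\omega'$. Then $\phi_{y'}(\omega,t+1)\in[y',y)$.

*Proof:* We first show that the position of the $y$-probe of $\omega'$ always has a caller in $[y',y)$. This is true in the round in which $\omega'$ is drawn. Suppose it is true for the position $a$ in round $r$, and let $z$ be the largest such caller. No caller of $a$ lies in $(z,y)$, so $z$ gets the answer $f_{y,r}(a)$. Thus $z$ calls the next position in round $r+1$.

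Next, $f_{y',r}(a)$ either equals $f_{y,r}(a)$ or is smaller than $y$. The $y'$-probe of $\omega$ therefore agrees with its $y$-probe until it falls below $y$, and it then stays in $[y',y)$. If it has not fallen below $y$ by round $t$, it is at $\phi_y(\omega',t)$. That node has a caller in $[y',y)$, so the probe falls below $y$ in the next step. ∎

The next lemma is the core of the argument. Apart from an exceptional set of slots, every draw above $x$ leads $x$ to its successor. The bound on the exceptional set does not depend on $T$.

*Lemma 4.2:* Fix $x<N$ and $T\ge1$, and let $\Omega=\{(s,j):s\le T,\ j>x\}$. There is an $\mathcal F_{x+1}$-measurable set $M\subseteq\Omega$ such that
$$\phi_{x+1}(\omega,t)=x+1\quad\text{for all }\omega\in\Omega\setminus M\text{ and }t\ge T+\ell, \tag{3}$$
$$\mathbb E\,e^{w(M)}\le2(N-x)^{3/2}. \tag{4}$$

*Proof:* Let $K=\lfloor\log_2(N-x)\rfloor\le\ell$. For $0\le k\le K$, put
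$$y_k=x+2^k,\qquad B_k=[x+2^k,\,x+2^{k+1})\cap[1,N],\qquad t_k=T+K-k,$$
and $\Omega_k=\{(s,j)\in\Omega:j\ge y_k\}$. The blocks $B_k$ partition the nodes above $x$. We have $B_0=\{x+1\}$ and $|B_k|\le2^k$, with equality for $k<K$.

For $1\le k\le K$ and $a\in B_k$, define the *class*
$$A_{k,a}=\{\omega\in\Omega_k:\phi_{y_k}(\omega,t_k)=a\}.$$
Let $M_k$ be the union of those classes $A_{k,a}$ that no node of $B_{k-1}$ hits, and let $M=\bigcup_{k=1}^KM_k$. For fixed $k$ the classes are disjoint and $\mathcal F_{y_k}$-measurable, and $M_k$ is $\mathcal F_{y_{k-1}}$-measurable.

To prove (3), let
$$D_k=\{\omega\in\Omega_k:\phi_{y_k}(\omega,t_k)\notin B_k\}.$$
Then $D_K=\emptyset$, because $B_K=[y_K,N]$. We claim that
$$D_{k-1}\subseteq D_k\cup M_k. \tag{5}$$
If $\omega\in\Omega_{k-1}\setminus\Omega_k$, its $y_{k-1}$-probe starts in $B_{k-1}$ and stays there. If $\omega\in\Omega_k\setminus(D_k\cup M_k)$, it belongs to a class hit by a node of $B_{k-1}$. Lemma 4.1 then places its $y_{k-1}$-probe in $B_{k-1}$ in round $t_k+1=t_{k-1}$. This proves (5), and hence $D_0\subseteq M$. An $(x+1)$-probe that reaches $x+1$ stays there, so (3) follows.

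To prove (4), fix $k\ge1$ and condition on $\mathcal F_{y_k}$. Write $b=2^{k-1}$ and $w_a=w(A_{k,a})$. Let $I_a$ indicate that no node of $B_{k-1}$ hits $A_{k,a}$. The draws of these $b$ nodes are independent of each other and of $\mathcal F_{y_k}$. By (2), for every $J\subseteq B_k$,
$$\mathbb E\Bigl[\prod_{a\in J}I_a\Bigm|\mathcal F_{y_k}\Bigr]\le\prod_{a\in J}e^{-bw_a}.$$
Now $e^{w(M_k)}=\prod_a\bigl(1+(e^{w_a}-1)I_a\bigr)$, and all coefficients in the expansion of this product are nonnegative. Hence
$$\mathbb E\bigl[e^{w(M_k)}\mid\mathcal F_{y_k}\bigr]\le\prod_{a\in B_k}\bigl(1+(e^{w_a}-1)e^{-bw_a}\bigr). \tag{6}$$
With $v=e^{-w_a}\in(0,1]$, we have $(e^{w_a}-1)e^{-bw_a}=(1-v)v^{b-1}$. This is at most $1$ if $b=1$, and at most $\frac1b(1-\frac1b)^{b-1}\le\frac1{2b}$ if $b\ge2$. There are at most $2b$ factors in (6). The product is therefore at most $4$ for $k=1$, and at most $e$ for $k\ge2$.

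The sets $M_{k+1},\dots,M_K$ are $\mathcal F_{y_k}$-measurable. For $K\ge1$, conditioning successively on $\mathcal F_{y_1},\dots,\mathcal F_{y_K}$ gives
$$\mathbb E\,e^{w(M)}\le\mathbb E\prod_{k=1}^Ke^{w(M_k)}\le4e^{K-1}\le2\cdot2^{3K/2}\le2(N-x)^{3/2}.$$
For $K=0$ the set $M$ is empty, and (4) is immediate. ∎

It remains to pass from links between consecutive nodes to complete views.

*Lemma 4.3:* Fix a level $u$. Suppose that, for every $x\in\Lambda_u$ with $x<N$, the nodes $x$ and $x+1$ are linked in the rounds $t^*,\dots,t^*+\lceil\log_2m\rceil+1$. Then all nodes of $\Lambda_u$ are complete at the end of the last of these rounds.

*Proof:* We show by induction that, after round $t^*+r$, any $j<k$ in $\Lambda_u$ with $k-j\le2^r$ are in each other's similar views. For $r=0$ this follows from Step 4.

Suppose it holds for $r$, and let $2\le k-j\le2^{r+1}$. Put $i=\lfloor(j+k)/2\rfloor$ and $\rho=i-j\ge1$. All other nodes of $[j,k]$ are within $2^r$ of $i$, so they are in its similar view. Thus $j=i_{-\rho}$ and $k\in\{i_\rho,i_{\rho+1}\}$, and $i$ introduces them in the next round.

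After round $t^*+\lceil\log_2m\rceil$, every node of $\Lambda_u$ therefore holds the rest of its level. If $u<n$, let $x=\max\Lambda_u$. In the following round $x+1\in\Lambda_{u+1}$ is offered to $x$, and $x$ names it to the rest of $\Lambda_u$. ∎

We can now prove the main theorem. We use the following facts on negative association [13]. A multinomial vector is negatively associated, and so is a union of independent negatively associated families. For such a family, two decreasing events $E,E'$ determined by disjoint subfamilies satisfy $\mathcal P(E\cap E')\le\mathcal P(E)\mathcal P(E')$.

*Proof:* (Theorem 4.1) Fix $x<N$, and take $\Omega$ and $M$ from Lemma 4.2. Let $E$ be the event that $x$ does not hit $\Omega\setminus M$. The draws of $x$ are independent of $\mathcal F_{x+1}$, so (2) and (4) give
$$\mathcal P(E)\le e^{-w(\Omega)}\,\mathbb E\,e^{w(M)}\le2(N-x)^{3/2}e^{-w(\Omega)}.$$
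Outside $E$, node $x$ calls $x+1$ in all rounds $t\ge T+\ell$.

Apply the same construction, in the reversed order, to node $x+1$ and the slots $\Omega'=\{(s,j):s\le T,\ j\le x\}$. It gives an event $E'$ with
$$\mathcal P(E')\le2x^{3/2}e^{-w(\Omega')},$$
outside which $x+1$ calls $x$ in all rounds $t\ge T+\ell$.

To combine the two bounds, condition on the draws of all nodes other than $x$ and $x+1$. This fixes all classes $A_{k,a}$ and the sets $M_2,\dots,M_K$. Additional hits by $x+1$ can only shrink $M_1$. Hence $E$ is a decreasing event in the indicators of the upward draws of $x$ and $x+1$. In the same way, $E'$ is a decreasing event in the indicators of their downward draws. By negative association, the conditional probability of $E\cap E'$ is at most the product of the two conditional probabilities.

The first of these depends only on the draws of nodes above $x+1$, and the second only on the draws of nodes below $x$. They are therefore independent. Since $e^{-w(\Omega)-w(\Omega')}=\Pi_T$, we obtain
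$$\mathcal P(E\cap E')\le\mathcal P(E)\mathcal P(E')\le4\bigl(x(N-x)\bigr)^{3/2}\Pi_T\le\tfrac12N^3\Pi_T.$$

Sum over $x$. Except with probability $\frac12N^4\Pi_T$, all consecutive nodes are linked in all rounds from $T+\ell$ on. Lemma 4.3 with $t^*=T+\ell$ then gives $\theta\le T+\Delta$. ∎

*Corollary 4.1:* Under Assumptions 1 and 2, Algorithm 2 reaches a gradient topology with probability 1 from every initial state if and only if
$$\sum_{t=1}^\infty\sum_{j=1}^Np_t(j)=\infty. \tag{7}$$

*Proof:* If (7) holds, then $\Pi_T\to0$, and (1) shows that $\theta$ is almost surely finite. Otherwise no node ever draws a sample, with probability $\prod_t(1-q_t)^N>0$. On that event, views that are initially empty stay empty. ∎

For uniform sampling, (7) is the condition of [1]. For biased sampling it is strictly weaker than what Algorithm 1 needs. That algorithm requires $\sum_tp_t(j)=\infty$ for *each* node $j$ that shares its level with another node. For Algorithm 2, it suffices that this sum diverges for a single node.

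### B. Convergence Rate Estimation

*Corollary 4.2:* Under Assumptions 1 and 2, Algorithm 2 satisfies $\mathcal P\{\theta>T+\Delta\}\le\delta$ whenever $Q_T\ge4\ln N+\ln(1/\delta)$. If $q_t\ge q>0$ for all $t$, then
$$\mathbb E\,\theta\le\Delta+1+\frac{4\ln N+1}{q}. \tag{8}$$

*Proof:* The first claim follows from (1) and $\Pi_T\le e^{-Q_T}$. For the second,
$$\mathbb E\,\theta\le\Delta+\sum_{T\ge0}\min\{1,N^4e^{-qT}\}\le\Delta+1+\int_0^\infty\min\{1,N^4e^{-qs}\}\,ds,$$
and the integral equals $(4\ln N+1)/q$. ∎

*Remark 4.1:* Run Algorithm 1 with uniform sampling probability $p=q/N$. Suppose that $N/2$ nodes each lack a particular node that they need. By independence, the network converges within $T$ rounds with probability at most $(1-(1-p)^T)^{N/2}$, so it needs order $(N\log N)/q$ rounds. The bound (8) is smaller by a factor of order $N$.

The examples of [1] have $q=1/2$ and $(N,m)=(100,10)$ or $(500,50)$. The worst-case expected times given there for a single node are 566 and 4479 rounds. For Algorithm 2, (8) gives at most 51 and 68 rounds for the whole network. These rounds use more messages; see Section IV-C.

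We next show that the exponent in (1) has the best possible order. Call an algorithm *address-based* if a node can contact only nodes it knows, and learns of other nodes only through its initial views, its draws and the messages it receives. There is no restriction on memory or communication.

*Theorem 4.2:* Let Assumption 2 hold with $q_t\le\bar q<1$. Suppose that every weakly connected component of the graph of initial views has at most $g<N$ nodes. Then every address-based algorithm satisfies
$$\mathcal P\{\theta>T\}\ge\exp\Bigl(-\frac{2g\,Q_T}{1-\bar q}\Bigr).$$

*Proof:* Write $p_t(C)=\sum_{j\in C}p_t(j)$. By averaging, some component $C$ has $\sum_{t\le T}p_t(C)\le|C|Q_T/N\le gQ_T/N$. A gradient topology is weakly connected, so it cannot arise before some draw joins $C$ to its complement. The probability of no such draw in $T$ rounds is at least
$$\prod_{t\le T}(1-q_t)^g\,(1-p_t(C))^N.$$
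Now use $1-v\ge e^{-v/(1-\bar q)}$ for $0\le v\le\bar q$. ∎

Empty views give $g=1$. For $\bar q=1/2$, every algorithm then fails with probability at least $e^{-4Q_T}$. Algorithm 2 fails with probability at most $N^4e^{-Q_T}$ after $\Delta$ further rounds, in which no samples are needed. For $\delta\le1/N$, a budget of $\Theta(\log(1/\delta))$ samples per node is thus both necessary and sufficient for failure probability $\delta$.

If the similar views must be full, as in [1], and $N\ge2m+2$, split the nodes into groups of between $m+1$ and $2m+1$ nodes and fill the views within the groups. Then $g\le2m+1$, and the same conclusion holds for bounded $m$.

### C. Memory and Communication

Algorithm 2 keeps adding samples to the random views, and a view shrinks only when two answers coincide. This is enough to keep the views small.

*Theorem 4.3:* Let Assumptions 1 and 2 hold, and let the initial random views have at most $r_0$ nodes. For every round $t$ and every $c>0$, with probability at least $1-4N^{-c}$,
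$$\max_i|R_i(t)|\le r_0+2+(2c+6)\log_2N. \tag{9}$$
Moreover, if $Y_a(t)$ is the number of nodes that draw $a$ in round $t$, then always
$$|C_a(t+1)|\le|R_a(t)|+2+Y_a(t+1). \tag{10}$$

*Proof:* Each initial link and each draw of a node $x$ accounts for at most one element of $R_x(t)$. This proves (9) for $t\le\ell$.

For $t>\ell$ and $x<N$, apply Lemma 4.2 with $T=t-\ell$. Let $Z$ be the number of slots of $M$ that $x$ draws. Then
$$\mathbb E[2^Z\mid\mathcal F_{x+1}]=\prod_s\Bigl(1+\sum_{j:(s,j)\in M}p_s(j)\Bigr)\le e^{w(M)}.$$
By (4) and Markov's inequality, $Z>(c+\frac52)\log_2N$ has probability at most $2N^{-c-1}$. The same holds for the corresponding downward count $Z'$. Set $Z=0$ for $x=N$ and $Z'=0$ for $x=1$.

By (3), all other links drawn by $x$ up to round $T$ now end at $x-1$ or $x+1$. Hence $|R_x(t)|\le r_0+\ell+2+Z+Z'$, and a union bound gives (9).

A caller of $a$ in round $t+1$ either draws $a$ in that round, or received the answer $a$ in round $t$. Node $a$ gives this answer at most twice. Any other node gives it at most once, and only if $a$ called it. This proves (10). ∎

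Suppose that $r_0=O(\log N)$ and $Np_t(j)=O(1)$ for all $t$ and $j$, as in uniform sampling. Then $Y_a(t)$ is binomial with bounded mean. In any given round after the first, Step 2 therefore costs each node $O(\log N)$ messages with high probability. In Step 3 a node sends and receives at most $m-1$ messages, each carrying at most three addresses.

## V. CONVERGENCE UNDER CHURN

Suppose now that, between consecutive rounds, each node is *replaced* with probability $\varepsilon$, independently of everything else. Its views are emptied, and it is erased from the views of all other nodes. The newcomer inherits its utility, its position in the order and its sampling probabilities.

Consider Algorithm 1 with uniform sampling probability $p=q/N$. Node $i$ holds a given node $j$ only if $j$ has never been replaced, or if $i$ has drawn $j$ since its last replacement. In round $t$ this has probability at most $(1-\varepsilon)^{t-1}+p/\varepsilon$. A node that shares its level can thus be complete with constant probability in the long run only if $\varepsilon=O(q/N)$.

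*Theorem 5.1:* Let Assumptions 1 and 2 hold with $q_t\ge q>0$, under the replacement model above. Put $T=\lceil14\ln N/q\rceil$ and $\tau=T+\Delta$. For Algorithm 2, every initial state, every node $i$ and every $t\ge\tau$,
$$\mathcal P\{i\text{ is not complete at the end of round }t\}\le4(\ell+1)\,m\tau\varepsilon+\frac2N.$$

The first term is $O(\varepsilon m\log^2N/q)$. The tolerated churn rate is therefore of order $q/(m\log^2N)$, which exceeds that of Algorithm 1 whenever $m=o(N/\log^2N)$.

*Proof:* Condition on the state at the start of round $t-\tau+1$, and renumber the rounds so that $t=\tau$.

Fix $x<N$. The slot sets $\Omega,\Omega'$ in the proof of Theorem 4.1 have total weight at least $qT$. Reversing the order if necessary, we may assume that $W\triangleq w(\Omega)\ge7\ln N$.

Enlarge $\mathcal F_y$ to include the replacements of the nodes $y,\dots,N$. Declare a probe *dead*, with no further position, if the node to which it moves or at which it stays in some round is replaced right after that round. The $y$-probes are still $\mathcal F_y$-measurable. Define $A_{k,a}$, $M_k$, $M$ and $D_k$ as in Lemma 4.2, where a slot with a dead $y_k$-probe belongs to $D_k$. The proof of (4) uses only disjointness, measurability and (2), so (4) still holds. We must modify (5), since there are two new ways to lose a slot.

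*Dead probes.* Let $V_k$ be the set of slots in $\Omega_k$ whose $y_k$-probe is dead in round $t_k$. Each move is determined before the replacements that follow it. Hence $\mathbb E\,w(V_k)\le\varepsilon\tau W$.

*Replaced carriers.* Say that $z$ *launches* $(s,j)$ if it draws this slot, or if $s=1$ and $j$ is in its initial random view. For $k\ge1$, the *carrier* of $a\in B_k$ is the largest $z\in B_{k-1}$ that launches a slot $\omega'$ with $\phi_{y_k}(\omega',t_k)=a$. Here slots of all rounds up to $t_k$ are allowed. If $A_{k,a}$ is hit by a node of $B_{k-1}$, then $a$ has a carrier.

Let $S_k$ be the union of the classes $A_{k,a}$ for which $a$ has a carrier that is replaced before round $\tau$. Carriers are determined by $\mathcal F_{y_k}$ and the draws of $B_{k-1}$, which are independent of the replacements in $B_{k-1}$. Hence $\mathbb E\,w(S_k)\le\varepsilon\tau W$.

Suppose that the carrier $z$ of $a$ is not replaced. We claim that it calls the position of the $y_k$-probe of its slot $\omega'$ in every round from the launch to $t_k$. Suppose it calls this position $v$ in round $r<t_k$. Its answer is $f_{y_k,r}(v)$, unless some $z'\in(z,y_k)$ also calls $v$.

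Such a link of $z'$ would descend from a slot launched by $z'$. All its endpoints so far would be at least $y_k$, so it would have followed the $y_k$-probe of that slot. This probe would coincide with that of $\omega'$ from round $r$ on, and so be at $a$ in round $t_k$. That contradicts the maximality of $z$. Thus $z$ gets the answer $f_{y_k,r}(v)$, and this link is not erased because the probe is alive. The claim follows.

In particular, $z$ calls $a$ in round $t_k$. For $\omega\in A_{k,a}$, the $y_{k-1}$-probe is in that round either dead, or in $B_{k-1}$, or at $a$. One round later it is dead or in $B_{k-1}$. Consequently,
$$D_K\subseteq V_K,\qquad D_{k-1}\subseteq D_k\cup M_k\cup S_k\cup V_{k-1}.$$

Let $L$ be the union of the $2K+1$ sets $V_k$ and $S_k$. Then $D_0\subseteq M\cup L$, and all these sets are $\mathcal F_{x+1}$-measurable. Markov's inequality gives $\mathcal P\{w(L)>W/2\}\le(4\ell+2)\varepsilon\tau$. With (2) and (4),
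$$\mathcal P\{x\text{ does not hit }\Omega\setminus D_0\}\le(4\ell+2)\varepsilon\tau+e^{-W/2}\,\mathbb E\,e^{w(M)}\le(4\ell+2)\varepsilon\tau+2N^{-2}.$$
If $x$ hits this set and neither $x$ nor $x+1$ is replaced, then the two are linked in the rounds $T+\ell,\dots,\tau$.

Apply this to the at most $m$ nodes $x<N$ in the level of $i$. That level and the first node above it contain at most $2m$ nodes, so one of them is replaced with probability at most $2m\varepsilon\tau$. If none is, the proof of Lemma 4.3 applies unchanged, since erasing other nodes only frees places in the views. The total failure probability is at most
$$m\bigl((4\ell+2)\varepsilon\tau+2N^{-2}\bigr)+2m\varepsilon\tau\le4(\ell+1)m\tau\varepsilon+2/N.\qquad∎$$

## VI. CONCLUSIONS

Adding referrals and introductions to the Gradient algorithm raises the product that governs its convergence to the $N$-th power, up to a polynomial factor and a logarithmic delay. The bound holds for the whole network and every initial state, and it extends to every sampling distribution common to all nodes. For total sampling rates bounded away from one, its exponent is optimal up to a constant factor in the worst case. The same estimate on exceptional slots bounds the memory and gives tolerance to random replacement.

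The analysis relies on synchronous rounds and independent draws, and we have not tried to optimize the factor $N^4$. We leave open the sharp constant in the number of samples, and whether a rule of this kind converges in polylogarithmic time with random views of constant size.
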